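# Weyl Laws for the Global Tests in Functional Response Quantile Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* The global tests of functional response quantile regression have weighted sums of chi-square variables as their limiting null distributions. We ask how fast the weights decay, and which feature of the curves decides this. Suppose that the rank paths of the curves are absolutely continuous, with finite mean total variation. Then, at almost every quantile level, either there is a single weight or the $l$th weight has exact order $l^{-2}$, however smooth or low-dimensional the curves are. At these levels, we give a necessary and sufficient condition for the constant to be the one predicted by Rice's crossing intensity. The condition can fail for Gaussian curves of rank two. For the test that also integrates over the quantile level, and for logit ranks with a finite mean squared derivative, the possible decay exponents fill exactly the interval $[3/2,2]$. Under a nondegeneracy condition on secant slopes, the exponent is $3/2$ and the constant is explicit. This last result extends to images.

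*Key words and phrases:* Chi-square mixture, Eigenvalue asymptotics, Functional data, Global test statistic, Level crossing.

## 1. Introduction

Tests for functional data are often based on an integrated squared distance, and their limiting null distributions are then weighted sums of independent chi-square variables (Zhang and Chen, 2007). In a mean regression with a functional response, the weights are the eigenvalues of the correlation operator of the error curves. They decay quickly if the curves are smooth, and only finitely many are positive if the curves span a finite-dimensional space.

Zhou et al. (2023) study the quantile regression model

$$y_i(s)=x_i^{\mathrm T}\beta(s,\tau)+\eta_i(s,\tau)\qquad(i=1,\ldots,n),\tag{1.1}$$

where the $\tau$th quantile of $\eta_i(s,\tau)$ is zero. To test $r$ linear restrictions on $\beta$, they integrate the square of a standardized local linear estimator. Integrating over $s$ at a given $\tau$ yields a statistic $T_n^*$, and integrating over both $s$ and $\tau$ yields $T_n$. The respective null limits are

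$$\sum_{l\ge1}\kappa_l^*\chi_l^2(r)\qquad\text{and}\qquad\sum_{l\ge1}\kappa_l\chi_l^2(r).\tag{1.2}$$

They leave the number of positive weights unspecified, and observe that a truncation point is hard to choose. This suggests a question that does not seem to have been asked: *which rates of decay are possible in (1.2), and what determines them?* Here the weights are eigenvalues for the signs of the errors, and a sign jumps even when the curve is analytic.

The closest results concern kernels with a prescribed singularity on the diagonal. Krein (1951) obtained the eigenvalue asymptotics, or Weyl law, of a time-changed Brownian motion. Widom (1963) treated weighted convolution kernels, Birman and Solomyak (1970) weakly polar kernels, and Ritter et al. (1995) covariances satisfying the Sacks–Ylvisaker conditions. For sufficiently regular sign correlations, these methods lead to formulas of the type found below. Ohlberger and Rave (2016) and Greif and Urban (2019) showed that particular families of moving jumps are poorly approximated by linear spaces. Kuelbs et al. (2013) proved central limit theorems for the relevant indicator processes, and Liu et al. (2020) used a bound on crossing probabilities to obtain weak convergence in model (1.1).

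Our setting differs from the spectral results above because we assume neither stationarity nor a smooth kernel away from the diagonal. The difference matters: in this generality, the classical constant can be wrong at a fixed level, and the classical exponent can be wrong for $T_n$.

We make three contributions. First, assuming only that a curve crosses its quantile curve a finite number of times on average, we prove a sharp upper bound for the tail sums of $\kappa_l^*$. When the crossing intensity is nonzero and absolutely continuous, we obtain the exact order of $\kappa_l^*$ and characterize the models that attain the bound. Second, under a mean square condition on the derivative of the logit rank, we determine all possible exponents for $\kappa_l$. We prove a Weyl law under a further condition on bivariate distributions. Third, whenever the fixed-level Weyl law holds with a positive constant, we show that the true signs of $n$ curves on a fine enough grid estimate the first $o(n)$ weights with vanishing relative error.

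## 2. Estimation procedure

### 2.1 Assumptions

Let $s\in\mathcal I=[0,1]^d$, with $d=1$ in all statements about a fixed level. We assume that the conditional distribution function of $y(s)$ given $x$ is continuous and strictly increasing on an interval of probability one. Define the rank and the logit rank by

$$U(s)=F_{y(s)\mid x}\{y(s)\},\qquad Z(s)=\log\frac{U(s)}{1-U(s)}.$$

Then $U(s)$ is uniform on $(0,1)$, and $\eta(s,\tau)\le0$ if and only if $U(s)\le\tau$. We assume throughout that $U$ has continuous paths and that its law does not depend on $x$.

The error densities cancel in the standardization used by Zhou et al. (2023), leaving the correlation function

$$\tilde\gamma(s,t;\tau,\iota)=\frac{\mathrm{pr}\{U(s)\le\tau,\,U(t)\le\iota\}-\tau\iota}{\{\tau(1-\tau)\iota(1-\iota)\}^{1/2}}.$$

The weights $\kappa_1^*\ge\kappa_2^*\ge\cdots$ are the eigenvalues of $\tilde\gamma(\cdot,\cdot;\tau,\tau)$ on $L^2[0,1]$. The weights $\kappa_1\ge\kappa_2\ge\cdots$ are those of $\tilde\gamma$ on $L^2\{\mathcal I\times(0,1)\}$. Each sequence sums to one. Our results concern these operators, and do not rely on the convergence of $T_n^*$ or $T_n$.

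### 2.2 Estimation of the weights

Suppose that $n$ independent subjects are observed at $s_j=j/m$, for $j=0,\ldots,m-1$. Given any estimator $\hat\beta$, put

$$\hat X_i(s)=I\{y_i(s_j)\le x_i^{\mathrm T}\hat\beta(s_j,\tau)\}\qquad(s_j\le s<s_j+1/m).$$

Let $\hat\kappa_l^*$ be the eigenvalues of the kernel

$$\{n\tau(1-\tau)\}^{-1}\sum_{i=1}^n\{\hat X_i(s)-\tau\}\{\hat X_i(t)-\tau\}.$$

We write $e_n$ for the proportion of the $nm$ indicators $\hat X_i(s_j)$ that differ from $I\{\eta_i(s_j,\tau)\le0\}$.

## 3. Inference procedure

The fractions of the total variance left unexplained by $L$ components are

$$R^*(L)=\sum_{l>L}\kappa_l^*,\qquad R(L)=\sum_{l>L}\kappa_l,$$

and $\hat R^*(L)$ is defined in the same way from $\hat\kappa_l^*$.

Let $Q$ be the second series in (1.2), and let $q_L$ be the upper $\alpha$ quantile of the sum of its first $L$ terms. One may use $q_L$ as a critical value, or restore the mean of the omitted terms and use $q_L+rR(L)$. The same choices apply to the first series. Corollary 2 gives their accuracy.

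## 4. Theoretical properties

For a given $\tau$, let $X(s)=I\{U(s)\le\tau\}$. Write $\|\cdot\|_1$ for the nuclear norm of a matrix or operator, and $\|\cdot\|_2$ for its Hilbert–Schmidt norm. We use the following conditions.

(C1). Almost surely, $X$ agrees almost everywhere with a step function, and its number $N$ of jumps in $(0,1)$ satisfies $E(N)<\infty$. We call the jump locations *crossings*.

(C2). Given $N\ge2$, let $(t_1,t_2)$ be an ordered pair of distinct crossings chosen uniformly at random. The conditional distribution of $t_2$ given $t_1$ almost surely has no atoms. The condition is void if $N\le1$ almost surely.

(C3). The paths of $Z$ have weak gradients, and $E\int_{\mathcal I}|\nabla Z(s)|^2ds<\infty$.

(C4). The law of $Z$ is a mixture of laws, under each of which

$$\big|E\exp[iaZ(s)+ib\{Z(t)-Z(s)\}]\big|\le g(|a|+|b|\,|t-s|)\tag{4.1}$$

for all $a,b\in\mathbb R$ and $s,t\in\mathcal I$. Here $g$ is nonincreasing, satisfies $\int_0^\infty g(u)^2u^d\,du<\infty$, and may depend measurably on the mixture component.

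**Remark 1.** Condition (C2) says that one crossing does not reveal the exact position of another. Under (C1), it holds if $U$ has Lipschitz paths and, for each $\delta>0$, the pairs $\{U(s),U(t)\}$ with $|s-t|\ge\delta$ have uniformly bounded densities near $(\tau,\tau)$. Indeed, on the event that the Lipschitz constant is at most $K$, two short intervals $I,I'$ at distance at least $\delta$ both contain crossings with probability at most $C_\delta K^2|I||I'|$. Hence $(t_1,t_2)$ has a density. Condition (C4) concerns the joint distribution of a value and a secant slope.

Under (C1), we take $X$ to be right-continuous, and left-continuous at one. Let $\mu(B)$ be the expected number of crossings in $B$, and let $\lambda$ be the density of the absolutely continuous part of $\mu$. Define

$$c^*=\frac1{\pi^2\tau(1-\tau)}\left\{\int_0^1\lambda(s)^{1/2}ds\right\}^2.$$

Let $M_m$ be the covariance matrix of the increments $\Delta_j=X(j/m)-X\{(j-1)/m\}$, for $j=1,\ldots,m$. All proofs are in the Supplementary Material below.

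**Theorem 1.** *Suppose that $d=1$ and Condition (C1) holds.*

*(a) (Upper bound) $\limsup_{L\to\infty}LR^*(L)\le c^*$.*

*(b) (Exact order) If $c^*>0$, then $\kappa_l^*\asymp l^{-2}$.*

*(c) (Weyl law) We have $l^2\kappa_l^*\to c^*$ if*

$$\|M_m-\mathrm{diag}(M_m)\|_1\to0\qquad(m\to\infty).\tag{4.2}$$

*When $\mu$ is absolutely continuous, (4.2) is also necessary.*

*(d) Condition (C2) implies (4.2).*

**Corollary 1.** *Let $d=1$. Suppose that $U$ has absolutely continuous paths and $E\int_0^1|\dot U(s)|ds<\infty$. For almost every $\tau$, Condition (C1) holds, and $\mu$ is absolutely continuous with density*

$$\lambda(s)=E\{|\dot U(s)|\mid U(s)=\tau\}.\tag{4.3}$$

*At each such level, either there are almost surely no crossings and $\kappa_1^*=1$, or $\kappa_l^*\asymp l^{-2}$.*

Formula (4.3) is the known almost-everywhere version of Rice's formula; see Geman and Horowitz (1980). The new assertion is the dichotomy.

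**Remark 2.** The kernel cannot be differentiable across the diagonal unless $\kappa_1^*=1$. To see this, note that $\varrho(s,t)=\mathrm{pr}\{X(s)\ne X(t)\}$ satisfies the triangle inequality. If it is differentiable in $t$ at $t=s$ for every interior $s$, these derivatives vanish. Then $\varrho(s_0,\cdot)$ has derivative zero everywhere, so $\varrho=0$. The differentiability in Condition (C3) of Zhou et al. (2023) should therefore be read as holding for $s\ne t$.

We turn to $T_n$. Put $D=d+1$ and $\gamma=D/(D+1)$. Under (C3), let $p(s,z,v)$ be the density of the absolutely continuous part of the law of $\{Z(s),\nabla Z(s)\}$, and define

$$c=\frac1{4\pi^2}\left\{\frac2D\int_{\mathcal I}\int_{\mathbb R}\int_{\mathbb R^d}p(s,z,v)^\gamma\,dv\,dz\,ds\right\}^{1/\gamma}.$$

**Theorem 2.** *(a) (Lower bound) For every rank process and every $L$, $R(L)\ge1/(L+1)$.*

*(b) (Upper bound) Under Condition (C3), $c<\infty$ and $\limsup_{L\to\infty}L^{1/D}R(L)\le Dc$.*

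*(c) (Weyl law) Under Conditions (C3) and (C4), $c>0$ and $\kappa_l\sim c\,l^{-1-1/D}$. In particular, for curves,*

$$\kappa_l\sim\frac1{4\pi^2}\left(\int p^{2/3}\right)^{3/2}l^{-3/2}.$$

*(d) (Possible exponents) Let $d=1$. There is a rank process satisfying (C3) and $\kappa_l\asymp l^{-a}$ if and only if $3/2\le a\le2$.*

**Remark 3.** Equality holds in (a) when $U$ is constant in $s$. The weights are then $1/\{l(l+1)\}$, as in Anderson and Darling (1952). Under (C3), the only way to reach the order $l^{-1-1/D}$ is to have $c>0$. Thus curves passing through the same point must do so with a nonsingular distribution of slopes. At a fixed level, by contrast, only the conditional mean absolute slope enters $c^*$.

**Theorem 3.** *Suppose that $d=1$, Condition (C1) holds, and $c^*>0$. Let $L_n\ge1$ satisfy $L_n=o\{\min(n,m)\}$ and $L_ne_n=o_p(1)$. Then*

$$\max_{L\le L_n}|\hat R^*(L)/R^*(L)-1|=o_p(1).$$

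*If also $l^2\kappa_l^*\to c^*$, then $\max_{l\le L_n}|\hat\kappa_l^*/\kappa_l^*-1|=o_p(1)$.*

**Remark 4.** Under a simple null hypothesis, we may take $\hat\beta=\beta$, so that $e_n=0$. For $m\ge n$, the theorem then covers the first $o(n)$ weights, although $\hat\kappa_l^*=0$ for $l>n$. An absolute error bound of order $n^{-1/2}$ would cover only $l=o(n^{1/4})$. Unlike the general relative bounds of Jirak and Wahl (2023), the theorem needs no higher moments of the principal component scores.

If $\beta$ is estimated with uniform error $O_p(a_n)$, and the covariates and conditional densities are bounded, then $e_n=O_p(a_n)$ by Markov's inequality. The range becomes $o\{\min(n,m,1/a_n)\}$.

**Corollary 2.** *Fix $\alpha\in(0,1)$. Under (C3) and (C4), as $L\to\infty$,*

$$\mathrm{pr}(Q>q_L)-\alpha\asymp L^{-1/D},\qquad \mathrm{pr}\{Q>q_L+rR(L)\}-\alpha=O(L^{-1-2/D}).$$

*For the fixed-level series, under (C1) with $c^*>0$, the corresponding errors are of exact order $L^{-1}$ and of order $O(L^{-3})$.*

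## 5. Examples

**Example 1 (Gaussian ranks).** Let $U=\Phi(G)$, where $G$ is a centered Gaussian process with unit variance and continuously differentiable paths. Suppose that $\nabla G(s)$ has a nonsingular covariance for every $s$, and that $|\mathrm{corr}\{G(s),G(t)\}|<1$ for $s\ne t$.

Write $Z=h(G)$. The derivative $h'$ is the sum of the normal hazard function and its reflection. It is therefore bounded away from zero, and all derivatives of $h$ grow at most polynomially. This gives (C3).

With $\rho=|t-s|$, the Gaussian pair $[G(s),\{G(t)-G(s)\}/\rho]$ is uniformly nondegenerate, by compactness. The map

$$(u,v)\mapsto\left\{h(u),\ v\int_0^1h'(u+\theta\rho v)\,d\theta\right\}$$

sends it to the corresponding pair for $Z$. Its Jacobian $h'(u)h'(u+\rho v)$ is bounded below, and its derivatives grow polynomially, uniformly in $\rho$. Repeated integration by parts gives (4.1) with $g(u)=C_k(1+u)^{-k}$ for any $k$. Hence Theorem 2(c) applies. For $d=1$, Rice's formula and Remark 1 also give (C1) and (C2) at every level.

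**Example 2 (A discontinuity at the median).** Let $y(s)=\xi_1\cos2\pi s+\xi_2\sin2\pi s$, with independent standard normal coefficients. Then $\lambda=2\exp\{-\Phi^{-1}(\tau)^2/2\}$. For $\tau\ne1/2$, the two crossings, when present, have a joint density. Thus $l^2\kappa_l^*\to c^*$, and $c^*\to8/\pi^2$ as $\tau\to1/2$.

At the median, the crossings are exactly $1/2$ apart. The sign correlation is $1-4\,\mathrm{dist}(s-t,\mathbb Z)$, whose eigenvalues are $4/(\pi^2j^2)$ for $j=\pm1,\pm3,\ldots$. Hence $l^2\kappa_l^*\to4/\pi^2=c^*/2$.

**Example 3 (No limit).** Let $B$ be uniform on $(0,1)$. Obtain $B'$ by reversing the binary digits of $B$ within each block of positions $j^2+1,\ldots,(j+1)^2$. Take $\tau=1/2$ and

$$y(s)=\xi\,(s-B/2)\{s-(1+B')/2\},$$

where $\xi$ is an independent standard normal variable. Then $\mu$ has density two.

For $m=2^{j^2+1}$, the grid cell of either crossing determines that of the other. The norm in (4.2) then equals two, so $l^2\kappa_l^*\not\to c^*$.

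For $m=K2^{j^2+j}$, with $K$ a fixed power of two, one cell leaves the other uniformly distributed over a diverging number of cells. The sum of the row norms of the off-diagonal part tends to zero. The argument in Section S2 then gives $LR^*(L)\to c^*$ along $L=2^{j^2+j}$. Thus $l^2\kappa_l^*$ has no limit, although the curves are quadratic.

**Example 4 (Slopes do not determine the exponent).** Let $V$ be a random function on $[0,1]$ with $V(0)=0$ and Lipschitz constant at most one, and let $\phi$ be an independent uniform angle. With probability $2/3$, let $U$ be constant in $s$ and uniform on $(0,1/3)\cup(2/3,1)$. Otherwise, put

$$U(s)=\frac13+\frac1{3\pi}\arccos\cos\{\phi+V(s)\}.\tag{5.1}$$

The margins are uniform, and (C3) holds. Compare $V(s)=Bs$, where $B$ is uniform on $[-1,1]$, with

$$\dot V(s)=\sum_{j\ge1}2^{-j}\varepsilon_j\,\mathrm{sign}\{\sin(2^{j^2}\pi s)\},$$

where the $\varepsilon_j$ are independent symmetric signs. For almost every $s$, the two models have the same law of $\{Z(s),\dot Z(s)\}$, and hence they have the same $c>0$. Section S4 shows that $\kappa_l\asymp l^{-3/2}$ in the first, but $\kappa_l=O(l^{-2+\epsilon})$ for every $\epsilon>0$ in the second. Therefore (C4) cannot be replaced by the requirement $c>0$.

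## 6. Discussion

At a fixed quantile level, crossings with a finite, nonzero, absolutely continuous intensity force the null weights to have order $l^{-2}$. Smoothness and finite dimension of the curves do not change this order. Integrating over the level produces a richer family of spectra, governed by how the curves spread out from a common point.

We have assumed continuous rank paths, which excludes white measurement noise. We have not treated the fixed-level problem for images. Nor do we have a necessary and sufficient condition for the Weyl law of $T_n$; Example 4 shows that the distributions of values and derivatives at single locations do not even determine the exponent.

## Supplementary Material

### S1. Preliminaries

Let $Y$ be a square-integrable random element of a real or complex Hilbert space. Let $\vartheta_l$ be the decreasing eigenvalues of $S_Y=E(Y\otimes Y)$. By the variational principle,

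$$R_Y(L):=\sum_{l>L}\vartheta_l=\min_{\dim\mathcal V\le L}E\,\mathrm{dist}^2(Y,\mathcal V),$$

$$\Theta_Y(\epsilon):=\sum_l\min(\vartheta_l,\epsilon)=\min_{L\ge0}\{\epsilon L+R_Y(L)\}.$$

These formulas give the following standard facts.

(F1). $|R_Y^{1/2}-R_{Y'}^{1/2}|\le(E\|Y-Y'\|^2)^{1/2}$ and $|R_Y-R_{Y'}|\le\|S_Y-S_{Y'}\|_1$.

(F2). Neither $R_Y$ nor $\Theta_Y$ increases when $Y$ is mapped by a fixed contraction or multiplied by the indicator of an event. Neither decreases when $Y$ is mapped by an independent random unitary operator, as is seen by conditioning on that operator.

(F3). If $Y-Y'$ lies in a fixed space of dimension $k$, then $R_Y(L+k)\le R_{Y'}(L)$ and $|\Theta_Y(\epsilon)-\Theta_{Y'}(\epsilon)|\le k\epsilon$.

(F4). If $Y$ and $Y'$ lie in fixed orthogonal subspaces, then $\Theta_{Y+Y'}\le\Theta_Y+\Theta_{Y'}$.

For $a>0$ and $b\ge0$, the monotone density theorem shows that the following are equivalent, as $l,L\to\infty$ and $\epsilon\to0$:

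$$l^{1+a}\vartheta_l\to b,\qquad L^aR_Y(L)\to b/a,\qquad \epsilon^{-a/(1+a)}\Theta_Y(\epsilon)\to(1+1/a)b^{1/(1+a)}.\tag{S.1}$$

The last two statements remain equivalent when read as upper bounds on limits superior, because $R_Y(L)=\Theta_Y(\vartheta_L)-L\vartheta_L$. Monotonicity also gives

$$\frac{R_Y(l)-R_Y(l+k)}k\le\vartheta_l\le\frac{R_Y(l-k')-R_Y(l)}{k'}\qquad(k\ge1,\ 1\le k'\le l).\tag{S.2}$$

In particular, $R_Y(L)\asymp L^{-a}$ implies $\vartheta_l\asymp l^{-1-a}$.

**Lemma 1** (Krein, 1951; Kac and Krein, 1974). *Let $\mu$ be a finite measure on a bounded interval $(a,b)$, and let $\lambda$ be the density of its absolutely continuous part. The eigenvalues of the kernel $\mu\{(a,s\wedge t]\}$ on $L^2(a,b)$ satisfy $l^2\vartheta_l\to\pi^{-2}(\int\lambda^{1/2})^2$.*

This is the asymptotic formula for a string with mass distribution $\mu$, whose Green kernel $b-(s\vee t)$ on $L^2(\mu)$ has the same nonzero eigenvalues.

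**Lemma 2.** *For a random function $Y$ on $[0,1]$, let $M$ be the second moment matrix of its increments over the grid $\{j/m\}$. Put $Y_m(s)=Y(\lfloor ms\rfloor/m)$ and $e=E\|Y-Y_m\|^2$. Define $M'$ and $e'$ similarly for $Y'$. For $1\le k\le m$,*

$$R_Y(L+k)^{1/2}\le R_{Y'}(L)^{1/2}+e^{1/2}+e'^{1/2}+k^{-1}(2m\|M-M'\|_1)^{1/2}.$$

*Proof.* For $v\in\mathbb R^m$, put $Jv(s)=\sum_{j\le ms}v_j$. Let $\Pi$ project onto the functions constant on each of $k$ equal cells. A cell contains at most $2m/k$ grid points, so the Cauchy–Schwarz inequality gives $\|(1-\Pi)J\|^2\le2m/k^2$.

Now $(1-\Pi)Y_m$ is the image of the increment vector under $(1-\Pi)J$. By (F3), (F1) and (F2),

$$R_{Y_m}(L+k)\le R_{(1-\Pi)Y_m}(L)\le R_{Y'_m}(L)+2mk^{-2}\|M-M'\|_1.$$

Take square roots and apply (F1) twice more. ∎

The next lemma is a continuous version of the theorem of Kac et al. (1953), proved by the approximation method of Tilli (1998).

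**Lemma 3.** *Let $A_\Lambda$ be self-adjoint operators on $L^2(\mathbb R^D)$ with kernels $\Lambda^Dk_\Lambda\{u,\Lambda(u'-u)\}$. Suppose that $k_\Lambda\to k$ in $L^2(\mathbb R^{2D})$ as $\Lambda\to\infty$, and that the Fourier transform $\sigma(u,\xi)=\int k(u,y)e^{-iy^{\mathrm T}\xi}dy$ is real. Then*

$$\Lambda^{-D}\,\mathrm{tr}(A_\Lambda-1)_+\to(2\pi)^{-D}\int(\sigma-1)_+.$$

*Proof.* The quantity $\mathrm{tr}(A-1)_+$ is the maximum of $\mathrm{tr}\,P(A-1)$ over finite-rank projections $P$, attained at a rank not exceeding $\|A\|_2^2$. Hence

$$|\mathrm{tr}(A-1)_+-\mathrm{tr}(A'-1)_+|\le(\|A\|_2+\|A'\|_2)\|A-A'\|_2.$$

The analogous inequality holds for $\int(\sigma-1)_+$ with $L^2$ norms. Also, $\|A_\Lambda\|_2^2=\Lambda^D\int|k_\Lambda|^2$. By approximation, it suffices to treat a real $\sigma\in C_c^\infty$ and the Hermitian kernels $\Lambda^Dk\{(u+u')/2,\Lambda(u'-u)\}$.

These operators are uniformly bounded, by Schur's test. In the integral for $\mathrm{tr}A_\Lambda^j$, with $j\ge2$, use the first midpoint and $j-1$ rescaled differences as variables. Dominated convergence gives

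$$\Lambda^{-D}\mathrm{tr}A_\Lambda^j\to\int\{k(u,\cdot)^{*j}\}(0)\,du=(2\pi)^{-D}\int\sigma^j,$$

where $*j$ denotes a convolution power. Finally, approximate $(t-1)_+/t^2$ uniformly by polynomials on a bounded interval. ∎

### S2. Proofs of Theorem 1 and Corollary 1

By (F3), we may work with the uncentered $X$ and the constant $c_0=\pi^{-2}(\int\lambda^{1/2})^2$. Let $W$ be a centered Gaussian process with covariance $\mu\{(0,s\wedge t]\}$. Lemma 1 gives $LR_W(L)\to c_0$.

The increment matrix of $W$ is $M_m^0=\mathrm{diag}\{\mu(I_j)\}$, where $I_j=((j-1)/m,j/m]$. The variable $\Delta_j$ has mean zero, and $\Delta_j^2$ is at most the number of crossings in $I_j$. Equality holds for all $j$ once the grid separates the crossings. By dominated convergence,

$$\mathrm{tr}M_m\le\mathrm{tr}M_m^0=E(N),\qquad\|\mathrm{diag}(M_m)-M_m^0\|_1\to0.\tag{S.3}$$

**Part (a).** We use the argument of Wiener (1924) for detecting jumps. On $I=(a,a+\ell)$, the $k$th normalized cosine coefficient of $X$ is

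$$b_k=\frac{(2\ell)^{1/2}}{\pi k}\sum_{t}\pm\sin\{\pi k(t-a)/\ell\}\qquad(k\ge1),$$

where the sum is over the $N(I)$ crossings in $I$. The angles $\pi(t-a)/\ell$ are distinct points of $(0,\pi)$, so the squared sum has Cesàro mean $N(I)/2$. Summation by parts gives $K\sum_{k\ge K}b_k^2\to\ell N(I)/\pi^2$.

Shifting the even periodic extension of $X|_I$ by $h$ changes it on a set of measure at most $2N(I)h$ per period. Apply Parseval's identity and average over $0<h<\ell/K$. This gives $K\sum_{k\ge K}b_k^2\le C\ell N(I)$. By dominated convergence,

$$K\sum_{k\ge K}E(b_k^2)\to\ell\mu(I)/\pi^2.\tag{S.4}$$

Partition $[0,1]$ into intervals $B_j$ of length $\ell$. On $B_j$, retain the first $\lfloor a_jL\rfloor$ cosines, where $a_j>0$ and $\sum a_j=1$. Optimizing over the $a_j$ yields

$$\limsup_LLR_X(L)\le\pi^{-2}\Big[\sum_j\{\ell\mu(B_j)\}^{1/2}\Big]^2.$$

Along dyadic partitions, the step functions with values $\mu(B_j)/\ell$ converge almost everywhere to $\lambda$. Their square roots are bounded in $L^2$, and so converge in $L^1$. Thus the right side tends to $c_0$.

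**Part (b).** For an interval $I=(a,b)$ with rational endpoints, let $\mu_I(B)$ be the probability that $I$ contains exactly one crossing and that it lies in $B$. Every crossing is isolated, so $\mu\le\sum_I\mu_I$. Since $c_0>0$, some $\mu_I$ is not singular.

For this $I$, let $Y(s)=X(s)-X(a)$ on the event $N(I)=1$, and $Y(s)=0$ otherwise, for $s\in I$. Its second moment kernel is $\mu_I\{(a,s\wedge t]\}$. By (F2) and (F3), $R_X(L)\ge R_Y(L+1)$, which has order $1/L$ by Lemma 1. Combine this with part (a) and (S.2).

**Part (c), sufficiency.** Fix an integer $K\ge2$, and take $m=KL$ and $k=\lceil L/K\rceil$. For both $X$ and $W$, the error $e$ in Lemma 2 is at most $E(N)/m$. Applying the lemma in both directions gives

$$R_W(L+k)^{1/2}-\delta_L\le R_X(L)^{1/2}\le R_W(L-k)^{1/2}+\delta_L,$$

where

$$L^{1/2}\delta_L\le2\{E(N)/K\}^{1/2}+(2K^3\|M_m-M_m^0\|_1)^{1/2}.$$

Let $L\to\infty$, using (4.2) and (S.3), and then let $K\to\infty$. We obtain $LR_X(L)\to c_0$, and (S.1) applies.

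**Part (c), necessity.** Suppose that $\mu$ is absolutely continuous and $LR_X(L)\to c_0$. We exploit the strict concavity of the log determinant.

Let $Y$ equal $X$ or $W$ with probability $1/2$ each, so that $S_Y=(S_X+S_W)/2$. The $k$th cosine coefficient of $W$ on $I$ has variance

$$2\ell(\pi k)^{-2}\int_I\sin^2\{\pi k(t-a)/\ell\}\,\mu(dt).$$

Thus (S.4) also holds for $W$, and hence for $Y$. The proof of part (a) now gives $\Theta_Y(\epsilon)\le\{2c_0^{1/2}+o(1)\}\epsilon^{1/2}$. For $X$ and $W$, this relation holds with equality.

Put

$$\mathcal L_Y=\log\det(1+S_Y/\epsilon)=\int_0^\infty\frac{\Theta_Y(u)}{(u+\epsilon)^2}du,$$

and define $\mathcal L_X$ and $\mathcal L_W$ similarly. It follows that $2\mathcal L_Y-\mathcal L_X-\mathcal L_W\le o(\epsilon^{-1/2})$. Consider the self-adjoint trace class operator

$$H=\tfrac12(\epsilon+S_Y)^{-1/2}(S_X-S_W)(\epsilon+S_Y)^{-1/2}.$$

Both $1+H$ and $1-H$ are positive definite. Multiplicativity of Fredholm determinants gives

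$$2\mathcal L_Y-\mathcal L_X-\mathcal L_W=-\log\det(1-H^2)\ge\|H\|_2^2.$$

Take $\epsilon=m^{-2}$. Then $\|H\|_2^2=o(m)$. By splitting its spectrum, we can write $H=H_1+H_2$, where $H_1$ has operator norm $o(1)$ and $H_2$ has rank $o(m)$.

We next pass to increments. Fix $0<\delta<1/2$, and attach disjoint windows of length $\delta/m$ in $[0,1]$ to the points $0,1/m,\ldots,1$. Let $G:L^2[0,1]\to\mathbb R^m$ return the successive differences of the window averages. Then $\|G\|_2^2=2m^2/\delta$.

Put $\omega(u)=\sup\{\mu(B):|B|\le u\}$, which tends to zero with $u$. The windows have total length at most $2\delta$, so $E|GX-\Delta|^2\le4\omega(2\delta)$. The same bound holds for $W$ and its increments. Consequently,

$$\|GS_XG^{\mathrm T}-M_m\|_1+\|GS_WG^{\mathrm T}-M_m^0\|_1\le C\omega(2\delta)^{1/2}.$$

With $\Gamma=G(\epsilon+S_Y)^{1/2}$, we have $\|\Gamma\|_2^2\le2/\delta+C$ and $G(S_X-S_W)G^{\mathrm T}=2\Gamma H\Gamma^{\mathrm T}$. Therefore $M_m-M_m^0=E_1+E_2$, where $E_1$ and $E_2$ are symmetric and

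$$\|E_1\|_1\le C\omega(2\delta)^{1/2}+o(1),\qquad\mathrm{rank}(E_2)=o(m).$$

Let $P$ project onto the negative eigenspace of $E_2$. Then $\mathrm{tr}(PM_m^0)$ is at most the sum of the $o(m)$ largest values of $\mu(I_j)$, and so tends to zero. Since $M_m$ is nonnegative definite,

$$-\mathrm{tr}(PE_2)\le\mathrm{tr}(PM_m^0)+\|E_1\|_1=\|E_1\|_1+o(1).$$

Also, $\mathrm{tr}E_2\le\|E_1\|_1$ by (S.3). Because $\|E_2\|_1=\mathrm{tr}E_2-2\,\mathrm{tr}(PE_2)$, we obtain

$$\limsup_m\|M_m-M_m^0\|_1\le4C\omega(2\delta)^{1/2}.$$

Letting $\delta\to0$ and using (S.3) proves (4.2).

**Part (d).** Split $M_m=E(\Delta\Delta^{\mathrm T})$ according to whether $N\le K$ or $N>K$. The off-diagonal part of the second matrix has nuclear norm at most $2E\{NI(N>K)\}$.

Let $\nu(ds,dt)=\nu_1(ds)\nu_s(dt)$ be the law of $(t_1,t_2)$. The off-diagonal entries of the first matrix are bounded in absolute value by $K^2\nu(I_i\times I_j)$. A nuclear norm is at most the sum of the Euclidean norms of the rows, and Minkowski's inequality gives

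$$\sum_i\Big\{\sum_j\nu(I_i\times I_j)^2\Big\}^{1/2}\le\int\Big\{\sum_j\nu_s(I_j)^2\Big\}^{1/2}\nu_1(ds)\le\int\max_j\nu_s(I_j)^{1/2}\,\nu_1(ds).$$

This tends to zero by (C2). Now let $K\to\infty$. ∎

**Proof of Corollary 1.** By the area formula and the uniformity of $U(s)$, for Borel sets $A$ and $B$,

$$\int_AE\,\#\{s\in B:U(s)=\tau\}\,d\tau=\int_A\int_BE\{|\dot U(s)|\mid U(s)=\tau\}\,ds\,d\tau.$$

Apply this to a countable generating class of sets $B$. For almost every $\tau$, the level set then has finite expected size and intensity (4.3).

A continuous function has only countably many local extreme values. By Fubini's theorem, for almost every $\tau$, every point of the level set is almost surely a crossing. If $c^*=0$, then $N=0$ almost surely and the correlation is identically one. Otherwise, Theorem 1(b) applies. ∎

### S3. Proof of Theorem 2(a)–(c)

At each fixed $s$, the process $[I\{U(s)\le\tau\}-\tau]/\{\tau(1-\tau)\}^{1/2}$ has eigenvalues $1/\{l(l+1)\}$ (Anderson and Darling, 1952). The sections at $s$ of $L$ given functions span a space of dimension at most $L$. They therefore leave a mean squared error of at least $1/(L+1)$. Integrating over $s$ proves (a).

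For the other parts, substitute $z=\log\{\tau/(1-\tau)\}$, so that $dz=d\tau/\{\tau(1-\tau)\}$. The $\kappa_l$ are then the eigenvalues of $S_Y$ on $L^2(\mathcal I\times\mathbb R)$, where

$$Y(s,z)=I\{Z(s)\le z\}-(1+e^{-z})^{-1}.$$

The unitary Fourier transform of $Y$ in $z$ is

$$(2\pi)^{-1/2}\{e^{-i\omega Z(s)}-Ee^{-i\omega Z(s)}\}/(i\omega).$$

Put $\epsilon=\Lambda^{-D-1}$ and fix $0<\delta<1$. Split $Y$ orthogonally into three parts, with frequencies

$$|\omega|<\delta\Lambda,\qquad\delta\Lambda\le|\omega|\le\Lambda/\delta,\qquad|\omega|>\Lambda/\delta.$$

By (S.1), our task is to compare $\Lambda\Theta_Y(\epsilon)$ with $(D+1)c^\gamma$.

**Step 1: the outer frequencies.** The high-frequency part has mean squared norm at most $\delta/(\pi\Lambda)$.

For the low-frequency part, put $b=1/(\delta\Lambda)\le1$. Let $H$ be the convolution in $z$ of $I\{Z(s)\le z\}$ with the uniform density on $[-b,b]$. The corresponding Fourier multiplier exceeds $1/2$ for $|\omega|<1/b$. By (F2), the value of $\Theta$ for the low-frequency part is at most $4\Theta_{H-EH}$.

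We have $0\le H\le1$ and

$$|\nabla H(s,z)|\le(2b)^{-1}\{1+|\nabla Z(s)|\}\,I\{|z-Z(s)|\le b\}.$$

On the unit cube $B_j=\mathcal I\times[j,j+1)$, Condition (C3), the logistic tails and the Cauchy–Schwarz inequality give

$$E\int_{B_j}|\nabla H|\le Ce^{-|j|/2},\qquad E\int_{B_j}|\nabla H|^2\le C/b.$$

Project onto the functions constant on $k^D$ equal subcubes. By the $L^1$ and $L^2$ Poincaré inequalities, the mean squared error for $H$, and hence for $H-EH$, is at most

$$C\min\{e^{-|j|/2}k^{-1},\,b^{-1}k^{-2}\}\le Ce^{-|j|/4}b^{-1/2}k^{-3/2}.$$

For $|j|\le2\log\Lambda$, take $k=\lceil\delta^{1/6}\Lambda e^{-|j|/12}\rceil$. The errors sum to at most $C\delta^{1/4}/\Lambda$, and the total dimension is at most $C(\delta^{D/6}\Lambda^D+\log\Lambda)$. On the remaining cubes, $H-EH$ has total mean squared norm $O(\Lambda^{-2})$.

On the middle band, put $\omega=\Lambda w$. Apart from a deterministic term and a unimodular constant, the rescaled process is

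$$Y_\Lambda(s,w)=(2\pi\Lambda)^{-1/2}w^{-1}e^{-i\Lambda wZ(s)},\qquad(s,w)\in\mathcal B=\mathcal I\times\{\delta\le|w|\le1/\delta\}.$$

Since $D\ge2$, the preceding bounds and (F2)–(F4) yield

$$\Lambda\Theta_{Y_\Lambda}(\epsilon)-o(1)\le\Lambda\Theta_Y(\epsilon)\le\Lambda\Theta_{Y_\Lambda}(\epsilon)+C\delta^{1/4}+o(1).\tag{S.5}$$

**Step 2: the middle band under (4.1).** This step applies to any process satisfying (C3) and (4.1), whatever its margins. Let $A_\Lambda=S_{Y_\Lambda}/\epsilon$, and write

$$u=(s,w),\qquad u'=(t,w')=u+(\zeta,\theta)/\Lambda.$$

The kernel of $A_\Lambda$ has the form in Lemma 3, with

$$k_\Lambda(u,\zeta,\theta)=\frac{I(u,u'\in\mathcal B)}{2\pi ww'}E\exp\big[i\theta Z(s)+i\Lambda w'\{Z(t)-Z(s)\}\big].$$

Difference quotients of $Z$ converge locally in $L^2(ds\times d\,\mathrm{pr})$. Hence $k_\Lambda$ converges in measure on bounded sets to

$$k(u,\zeta,\theta)=\frac{I(u\in\mathcal B)}{2\pi w^2}E\exp\{i\theta Z(s)+iw\zeta^{\mathrm T}\nabla Z(s)\}.$$

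By (4.1), $|k_\Lambda|\le\delta^{-2}I(u\in\mathcal B)\,g(|\theta|+\delta|\zeta|)$, which is square integrable. The convergence therefore holds in $L^2$.

By Plancherel's theorem, $\{Z(s),\nabla Z(s)\}$ has a density $p$ for almost every $s$. For $u\in\mathcal B$, Fourier inversion gives

$$\sigma(u,\xi,z)=(2\pi)^d|w|^{-d-2}p(s,z,\xi/w).$$

Moreover,

$$\Lambda^{-D}\mathrm{tr}A_\Lambda=\Lambda E\|Y_\Lambda\|^2=\int_{\mathcal B}(2\pi w^2)^{-1}du=(2\pi)^{-D}\int\sigma.$$

Since $\min(t,1)=t-(t-1)_+$, Lemma 3 and the substitution $\xi=wv$ give

$$\Lambda\Theta_{Y_\Lambda}(\epsilon)\to\mathcal J_\delta(p):=(2\pi)^{-D}\int\!\!\int_{\delta\le|w|\le1/\delta}\min\left\{\frac{(2\pi)^dp(s,z,v)}{w^2},|w|^d\right\}dw\,dv\,dz\,ds.\tag{S.6}$$

Split the integral in $w$ at $|w|=\{(2\pi)^dp\}^{1/(D+1)}$. As $\delta\downarrow0$, we find that $\mathcal J_\delta(p)$ increases to

$$\mathcal J(p)=\frac{2(D+1)}D(2\pi)^{-2\gamma}\int p^\gamma.$$

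For the density in the theorem, $\mathcal J(p)=(D+1)c^\gamma$.

**Step 3: the upper bound without (C4).** For $0<\rho\le1$, put

$$Z^\rho(s)=Z(s)+\rho(G_0+G^{\mathrm T}s),$$

where $(G_0,G)$ is an independent standard normal vector in $\mathbb R^D$. Replacing $Z$ by $Z^\rho$ multiplies $Y_\Lambda$ by an independent function of modulus one. By (F2), this cannot decrease $\Theta_{Y_\Lambda}$.

For $Z^\rho$, the left side of (4.1) is at most

$$\exp\big[-\rho^2\{a^2+|as+b(t-s)|^2\}/2\big].$$

Thus (4.1) holds with $g(u)=\exp(-\rho^2u^2/C)$, where $C$ depends only on $d$. Let $p^\rho$ be the density for $Z^\rho$. By (S.5) and (S.6), after letting $\delta\to0$,

$$\limsup_\Lambda\Lambda\Theta_Y(\epsilon)\le\mathcal J(p^\rho).$$

The density $p^\rho(s,\cdot)$ is the convolution of the law of $\{Z(s),\nabla Z(s)\}$ with a nondegenerate Gaussian approximate identity. By the differentiation theorem for measures, $p^\rho\to p$ almost everywhere as $\rho\to0$.

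With $\Omega=1+z^2+|v|^2$, Hölder's inequality gives, for every measurable set $B$,

$$\int_B(p^\rho)^\gamma\le\left(\int\Omega\,p^\rho\right)^\gamma\left(\int_B\Omega^{-D}\right)^{1-\gamma}.$$

The first factor is bounded by (C3), and $\Omega^{-D}$ is integrable. Vitali's theorem yields $\mathcal J(p^\rho)\to\mathcal J(p)<\infty$. This proves (b).

**Step 4: the lower bound under (C4).** Let $\mathcal E_K$ be the event that the mixture component has $\int g^2u^ddu\le K$. Almost every component satisfies (C3). By Step 2, its kernels $k_\Lambda$ converge in $L^2$, and their norms are uniformly bounded on $\mathcal E_K$. Their averages over $\mathcal E_K$ therefore also converge in $L^2$.

Thus (S.6) holds for $I(\mathcal E_K)Y_\Lambda$, with $p$ replaced by the corresponding subprobability density $p_K$. By (F2) and (S.5),

$$\liminf_\Lambda\Lambda\Theta_Y(\epsilon)\ge\mathcal J_\delta(p_K).$$

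As $K\to\infty$, $p_K\uparrow p$ and $\int p=1$, so $c>0$. Let $K\to\infty$ and $\delta\to0$. Together with Step 3 and (S.1), this proves (c). ∎

### S4. Proofs of Theorem 2(d) and the claims in Example 4

Parts (a) and (b) exclude exponents outside $[3/2,2]$. For the converse, consider the construction (5.1) and fix $b\in[0,1]$.

Suppose that, for every $\Lambda\ge1$, the possible paths of $V$ are covered by $C\Lambda^b$ uniform balls of radius $1/\Lambda$. Discretizing $\phi$ then gives $C\Lambda^{1+b}$ curves that approximate all paths (5.1) within $C/\Lambda$. Their standardized indicator functions span a space with mean squared error $O(1/\Lambda)$ on that event. By the Anderson–Darling expansion, a further $\lceil\Lambda\rceil$ functions give the same error for the constant paths. Hence

$$R(L)\le CL^{-1/(1+b)}.\tag{S.7}$$

In the second model of Example 4, the first $J$ signs determine $V$ within $2^{-J^2}$. Thus (S.7) holds for every $b\in(0,1]$, and (S.2) proves the claim made there.

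Now take $V(s)=Bs$. Choose $B$ in $[-1,1]$ so that its support is covered by $C\Lambda^b$ intervals of length $1/\Lambda$, and $\mathrm{pr}(|B-v|\le u)\le Cu^b$ for all $v$ and $u>0$. A point mass works for $b=0$, a self-similar Cantor law for $0<b<1$, and a uniform law for $b=1$. Then (S.7) holds.

For the matching bound, integrate $I\{U(s)\le\tau\}-\tau$ against $\sin\{k\pi(3\tau-1)\}$ over $1/3<\tau<2/3$, for the integers $\Lambda<k\le2\Lambda$. This is a linear map of the standardized process, with norm bounded in $\Lambda$. On the event where (5.1) applies, the $k$th coefficient is a deterministic term plus

$$(3\pi k)^{-1}\cos\{k(\phi+Bs)\}.$$

These random functions are uncorrelated for different $k$. The $k$th covariance operator has trace $(18\pi^2k^2)^{-1}$. With $B'$ an independent copy of $B$, its squared Hilbert–Schmidt norm is at most

$$Ck^{-4}E\left|\int_0^1e^{ik(B-B')s}ds\right|^2\le Ck^{-4}E\min\{1,(k|B-B'|)^{-2}\}\le Ck^{-4-b}.$$

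The sum of $L$ eigenvalues is at most $L^{1/2}$ times the Hilbert–Schmidt norm. By (F2) and (F3),

$$R(L)\ge C^{-1}\Lambda^{-1}-C(L+1)^{1/2}\Lambda^{-(3+b)/2}.$$

Take $\Lambda$ to be a large multiple of $L^{1/(1+b)}$. Then $R(L)\asymp L^{-1/(1+b)}$, and so $\kappa_l\asymp l^{-1-1/(1+b)}$. These exponents fill $[3/2,2]$. ∎

### S5. Proofs of Theorem 3 and Corollary 2

**Theorem 3.** Put $Y=X-\tau$, and let $Y_n$ have the empirical law of the fully observed functions $X_i-\tau$. Let $\hat M_q$ be the second moment matrix of its increments on the grid $\{j/q\}$.

Since $|\Delta|^2\le N$, the contribution to $\|\hat M_q-M_q\|_1$ from paths with $N>K'$ is, for all $q$ simultaneously, at most

$$n^{-1}\sum_iN_iI(N_i>K')+E\{NI(N>K')\}.$$

The remaining contribution has expectation at most $K'(q/n)^{1/2}$, because $\|\cdot\|_1\le q^{1/2}\|\cdot\|_2$. Sum this bound over powers of two, let $n\to\infty$, and then let $K'\to\infty$. For each fixed $K$, we obtain

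$$\max_{q=2^j\le2KL_n}\|\hat M_q-M_q\|_1=o_p(1).\tag{S.8}$$

Let $K\ge4$ and $K\le L\le L_n$. Choose $k=\lceil L/K\rceil$ and a power of two $q\in[KL,2KL)$. The errors $e$ in Lemma 2 are at most $E(N)/q$ and $\bar N/q$, where $\bar N$ is the sample mean of the $N_i$. That lemma and (S.8) give

$$R_Y(L+k)^{1/2}-\delta_L\le R_{Y_n}(L)^{1/2}\le R_Y(L-k)^{1/2}+\delta_L,$$

with $\max_LL^{1/2}\delta_L\le CK^{-1/2}+o_p(1)$.

By Theorem 1(b), $R_Y(L)\ge1/(CL)$ and $R_Y(L-k)-R_Y(L+k)\le C/(KL)$. For $L<K$, use (F1) and the law of large numbers in the nuclear norm. Letting $K\to\infty$ shows that $R_{Y_n}(L)/R_Y(L)\to1$ in probability, uniformly in $L\le L_n$.

Finally,

$$n^{-1}\sum_i\|\hat X_i-X_i\|^2\le e_n+\bar N/m=o_p(1/L_n),$$

so (F1) proves the first assertion.

For the second, apply the first with $2L_n$ in place of $L_n$. Use (S.2) with $k=k'=\lceil\delta l\rceil$, together with $R^*(L)\sim c^*/L$. This bounds $|\hat\kappa_l^*/\kappa_l^*-1|$ by $C\delta+o_p(1)$, uniformly for $l_\delta\le l\le L_n$, where $l_\delta$ is a constant. The finitely many smaller indices follow by differencing the tail sums. Let $\delta\to0$. ∎

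**Corollary 2.** Write $Q=Q_L+Q_L'$, where $Q_L$ contains the first $L$ terms. For $L\ge5$, the characteristic function of $Q_L$ is bounded by $C(1+|t|)^{-5/2}$. The densities $f_L$ therefore have uniformly bounded derivatives, and converge uniformly to the density $f$ of $Q$.

The density $f$ is positive on $(0,\infty)$, since it is the convolution of a scaled chi-square density with a law that charges every interval $[0,u)$. Hence $q_L$ converges to the upper $\alpha$ quantile of $Q$, and $f_L(q_L)$ has a positive limit. By independence and Taylor's theorem,

$$\mathrm{pr}(Q>q_L+b)=\alpha+f_L(q_L)E(Q_L'-b)+O\{E(Q_L'-b)^2\}.$$

Here $E(Q_L')=rR(L)$ and $\mathrm{var}(Q_L')=2r\sum_{l>L}\kappa_l^2$. Take $b=0$ and $b=rR(L)$, and apply Theorem 2(c). For the fixed-level series, use Theorem 1(b) instead. ∎
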